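# One Sample or Logarithmically Many: Sharp Limits on Causal Cuts in Split-and-Merge Causation Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-and-merge methods such as SADA rest on the premise that the sample size needed to split a sparse causal problem does not grow with the number $n$ of variables. We determine what any splitting algorithm can achieve, as $n\to\infty$, on $n/2$ disjoint standard Gaussian cause-effect pairs with a fixed correlation $\rho\in(0,1)$. Let $m^*=2\log n/\log\frac1{1-\rho^2}$. For every sample size from $1$ to $(1-\varepsilon)m^*$, the least expected fraction of edges lost by a cut of given balance tends to the same positive constant. For a bisection it is $\arccos(\rho)/\pi$. Sorting the variables by one sample attains it. With $(1+\varepsilon)m^*$ samples the loss tends to zero. For $O(\log n)$ samples, we also find the exact exponent of the number of subproblems of size $n^\tau$, $\tau<1$, needed to retain a constant fraction of the edges. The constant and the exponent are minimax over standardized Gaussian networks with bounded covariance spectrum and edge correlations at least $\rho$. For non-Gaussian pairs satisfying a moment condition, independence tests do not asymptotically improve a balanced cut below the corresponding threshold.

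## 1 Introduction

Causation discovery is hardest when variables are many and samples are few. The SADA framework of Cai, Zhang and Hao [1] addresses this setting by partitioning the variables into $(C,V_1,V_2)$ and recursing on $V_1\cup C$ and $V_2\cup C$. Subproblems with at most $\theta$ variables go to a basic solver, and the answers are merged. An edge between $V_1$ and $V_2$ is lost permanently.

For in-degree $d$, the analysis in [1] aims at sides of size $n/(2d+2)$. It estimates the fraction of lost edges from the error rates of a single independence test, and concludes that connectivity, rather than $n$, governs the required sample size. It leaves open whether other division strategies do better, and how to reduce the cost of overlapping subproblems.

Lower bounds for structure learning do not settle these questions. Naming the edges of a sparse graph takes order $n\log n$ bits, whereas a cut takes only $O(n)$ bits. One sample already improves a cut, so further samples might be expected to improve it steadily.

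We show that they do not. Consider a hidden perfect matching of standard Gaussian variables with fixed correlation $\rho\in(0,1)$. Put $I=-\frac12\log(1-\rho^2)$ and $m^*=(\log n)/I$. Over all algorithms, the least expected fraction of edges lost by a bisection has the following limit.

| Number of samples | Fraction of edges lost |
|---|---|
| $m=0$ | $1/2$ |
| $1\le m\le(1-\varepsilon)m^*$ | $\arccos(\rho)/\pi$ |
| $m\ge(1+\varepsilon)m^*$ | $0$ |

The same pattern, with other constants, holds for every fixed balance, including the sides of size $n/4$ sought in [1]. It follows from a theorem for general cause-effect pairs: below the threshold, it is asymptotically optimal to place each variable by its own observations, without comparing it with any other variable.

Overlap can compensate for poor cuts, and we determine its price in the Gaussian model. With $o(\log n)$ samples, retaining a constant fraction of the edges takes $(n/\theta)^{2-o(1)}$ subproblems of size $\theta=n^\tau$, $\tau<1$. Ignoring the data gives the same exponent. With $c\log n$ samples, the exponent is the minimum of a rate-distortion term and a screening term.

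Section 2 reviews earlier work. Section 3 sets up the model and describes its posterior. Section 4 analyzes one cut, Section 5 analyzes complete divisions, and Section 6 concludes.

## 2 Related Work

Recursive decomposition of causal problems was studied by Xie and Geng [2]. Methods after SADA use regression-based tests [3], exploit a given superstructure [4], or allow latent variables [5]. We ask how well any division can be computed from finite samples alone.

Logarithmic sample lower bounds are known for recovering causal graphs [6, 7]. Closest to our model is Gaussian database alignment, where Dai, Cullina and Kiyavash [8] identified $mI=\log n$ as the threshold for finding most pairs by pairwise tests. Wee, Yang, Fan and Mao [9] show that trivial estimates of a planted Gaussian matching are asymptotically optimal below the recovery threshold. The location of our threshold is therefore familiar. What is new is the optimal value of the much weaker splitting tasks below it, where trivial answers are not optimal.

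Dividing variables into subproblems resembles bucketing in nearest-neighbor search [10, 11]. Hypercontractivity gives lower bounds for hashing [12], and spherical caps are optimal filters [13], when the buckets are chosen independently of the data. Andoni and Razenshteyn [14] allow data dependence but require succinct hash functions. Our bound allows arbitrary subsets chosen after seeing all the data. This freedom changes the exponent in part of the range.

The proofs borrow three ideas. Lemma 2 adapts the random-order entropy argument of Radhakrishnan [15], developed further by Cuckler and Kahn [16]. Lemmas 3 and 4 are subsampling statements in the line of Feige and Schechtman [17] and Barak, Hardt, Holenstein and Steurer [18]. We prove versions that allow paired data, balance constraints and polynomially small sets. Finally, the function $H$ in Section 5 is the bivariate Gaussian rate-distortion function [19], and its second branch is the spherical filter exponent of [11].

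## 3 Framework

### 3.1 Preliminaries

Let $V=\{1,\dots,n\}$, with $n\ge4$ even. There are $m$ independent samples, and $x_i\in\Omega$ is the column of $m$ observations of variable $i$. Logarithms are natural. Algorithms have unlimited computing power and know the model parameters. They may be randomized; in lower bounds we condition on their random seed.

**Definition 1 (Balanced Cut).** For $0<\alpha\le\frac12$, a partition $(C,V_1,V_2)$ is *$\alpha$-balanced* if $|V_1|,|V_2|\ge\alpha n$. Its *cutting error* is the fraction of causal edges joining $V_1$ and $V_2$.

**Definition 2 (Division).** A *division* is a family of subproblems $S\subseteq V$ with $|S|\le\theta$. Its *coverage* is the fraction of causal edges contained in some subproblem.

SADA's merging step only unites and deletes edges, so coverage bounds its recall for every basic solver.

**Definition 3 (Pair Model).** Let $P$ be the joint law of a real cause and its effect. Draw a uniform perfect matching $M$ of $V$ and orient its edges by fair coins. In each sample, the matched pairs are independent with law $P$.

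Write $M(i)$ for the partner of $i$. The columns of a matched pair have a symmetric law $Q$, the average of $P^m$ and its transpose. Let $\mu$ be its marginal. We suppose that $Q$ has a symmetric density $L$ with respect to $\mu\otimes\mu$, and put
$$\delta=\mathbb E_Q\log(1+L/n).$$
Convexity of $z\log(1+z/n)$ gives $\delta\ge\log(1+1/n)\ge 1/(2n)$.

**Assumption 1.** The law $P$ is fixed as $n$ grows. It has a density $\omega$ with respect to the product of its marginals, with $\mathbb E_P\,\omega^s<\infty$ for some $s>0$. Its mutual information $I=\mathbb E_P\log\omega$ is positive.

We write $m^*=(\log n)/I$. The assumption holds for all dependent pairs on finite alphabets. It also holds for dependent linear pairs $Y=bX+Z$ with finite variances and bounded noise density. In that case $\mathbb E_P\,\omega^{1/2}=O(\int p_Y^{1/2})$, which is finite by Cauchy–Schwarz.

In the *Gaussian pair model*, $P$ is standard bivariate normal with fixed correlation $\rho\in(0,1)$. Then $\mu$ is standard Gaussian measure on $\mathbb R^m$, and
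$$\log L(x,y)=mI+\frac{2\rho\langle x,y\rangle-\rho^2(|x|^2+|y|^2)}{2(1-\rho^2)}.\tag{1}$$

For fixed $k\ge2$, let $\mathcal G(\rho,k)$ consist of the centered, unit-variance Gaussian causal networks in which:

- there is at least one edge, and adjacent variables have correlation at least $\rho$;
- all eigenvalues of the covariance matrix $(r_{ij})$ are at most $k$.

This class contains every instance of the Gaussian pair model. For large enough $k$ it also contains connected networks, such as chains. The eigenvalue bound implies
$$\sum_j r_{ij}^2\le k\quad\text{for every } i.\tag{2}$$

For a bounded symmetric kernel $K$ and finite signed measures $\nu,\nu'$, write
$$K\nu(y)=\int K(x,y)\,d\nu(x),\qquad \langle\nu,\nu'\rangle_K=\int K\nu\,d\nu'.$$
The measure $\nu_S$ puts mass $1/n$ at $x_i$ for each $i\in S$, and $\mu_n=\nu_V$. The norm $\|\cdot\|_1$ refers to $\mu\otimes\mu$.

### 3.2 Standard Tools

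In F1 and F2, the vectors $(x,y)$ consist of $m$ independent copies of a standard normal pair $(X,Y)$ with correlation $r$. The functions $g,h$ take values in $[0,1]$, and $\Phi$ is the normal distribution function.

**F1 (Borell; see [20, Ch. 11]).** If $r\ge0$, then $\mathbb E\,g(x)h(y)\le\Pr\big(X\le\Phi^{-1}(\mathbb Eg),\,Y\le\Phi^{-1}(\mathbb Eh)\big)$.

**F2 (Nelson; see [20, Ch. 11]).** $\mathbb E\,g(x)h(y)\le(\mathbb Eg\,\mathbb Eh)^{1/(1+|r|)}$.

**F3 (Contraction [21, Lemma 26.9]).** For independent uniform signs $\epsilon_s$ and a bounded set $A$ of vectors, $\mathbb E\sup_{a\in A}\sum_s\epsilon_s(a_s)_+\le\mathbb E\sup_{a\in A}\sum_s\epsilon_sa_s$.

**F4 (Vapnik–Chervonenkis; from [22, Theorem 5.1]).** Suppose a class of sets has at most $B$ traces on any $2\ell$ points. With probability at least $1-\zeta$, the empirical measure of $\ell$ independent draws from $\mu$ gives every set $F$ in the class mass at most $2\mu(F)+4\ell^{-1}\log(4B/\zeta)$.

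**F5 (Source covering [23, Ch. 9]).** Let $Z,U$ be jointly Gaussian vectors in $\mathbb R^2$ with finite mutual information $I_0$ and $\mathbb E(Z_j-U_j)^2=D$ for $j=1,2$. For fixed $\eta>0$, there is a set of at most $e^{m(I_0+\eta)}$ pairs $(u,v)\in\mathbb R^m\times\mathbb R^m$ with the following property. With probability tending to one as $m\to\infty$, the columns $(x,y)$ of $m$ independent copies of $Z$ satisfy $|x-u|,|y-v|\le\sqrt m(\sqrt D+\eta)$ for one such pair.

### 3.3 Posterior Edge Probabilities

We first check that $\delta$ is small below the threshold.

**Lemma 1.** Under Assumption 1, if $m\le(1-\varepsilon)m^*$ for a fixed $\varepsilon>0$, then $\delta\to0$.

*Proof.* The density of $P^m$ with respect to $\mu\otimes\mu$ is
$$L^+(x,y)=a(x)b(y)\prod_{t=1}^m\omega(x^t,y^t),\tag{3}$$
where $a,b\le2$ are the densities of its marginals with respect to $\mu$. Now $L$ is the average of $L^+$ and its transpose. By convexity, and since $\log(1+z)\le z^s/s$ for $0<s\le1$,
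$$\delta\le\mathbb E_{P^m}\log(1+L^+/n)\le s^{-1}(4/n)^s(\mathbb E_P\,\omega^s)^m.$$
As $s\downarrow0$, we have $\log\mathbb E_P\,\omega^s=sI+o(s)$. Fix $s$ for which this is at most $(1+\varepsilon)sI$. Then $\delta=O(n^{-s\varepsilon^2})$. ∎

The posterior law of $M$ couples all the variables. The next lemma shows that its edge probabilities are nevertheless close, on average, to $L(x_i,x_j)/n$.

**Lemma 2.** Let $K$ be symmetric with $0\le K\le\min(L,n)$. For arbitrary functions $f_{ij}\in[-1,1]$ of the entire data set,
$$\Big|\mathbb E\,\frac1n\sum_i f_{i,M(i)}-\mathbb E\,\frac1{n^2}\sum_{i\ne j}K(x_i,x_j)f_{ij}\Big|\le\|L-K\|_1+O(\delta^{1/4}),$$
with an absolute implied constant.

*Proof.* The left side is at most $3$, so assume $\delta\le1$. Put $t=\delta^{1/4}$, $L_{ij}=L(x_i,x_j)$ and $a_{ij}=L_{ij}e^{tf_{ij}}$.

List the edges of $M$ in random order, each with its endpoints in random order, as $(i_1,j_1),\dots,(i_{n/2},j_{n/2})$. Let $R_s$ be the set of variables listed after $i_s$, and let $\ell_s=|R_s|=n-2s+1$. With respect to counting measure times $\mu^{\otimes n}$, the list and the data have density
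$$\prod_s\frac{L_{i_sj_s}}{(\ell_s+1)\ell_s}.$$

Compare this with a second experiment. Draw the columns independently from $\mu$. At step $s$, choose an unused $i_s$ uniformly, and then an unused $j_s$ with probability proportional to $a_{i_sj_s}$. Abort if all these weights vanish. This defines a subprobability law, so the relative entropy of the first law to the second is nonnegative. That inequality reads
$$t\sum_s\mathbb Ef_{i_sj_s}\le\sum_s\mathbb E\log\Big(\frac1{\ell_s}\sum_{j\in R_s}a_{i_sj}\Big).\tag{4}$$

The variable $i=i_s$ is uniform and independent of $M$ and the data. Given all three, each $j\notin\{i,M(i)\}$ belongs to $R_s$ with probability $(\ell_s-1)/(n-2)$. By Jensen's inequality, term $s$ on the right of (4) is at most $\mathbb E\log(u_s+b)$, where
$$u_s=\frac{eL_{i,M(i)}}{\ell_s},\qquad b=\frac1{n-2}\sum_{j\notin\{i,M(i)\}}a_{ij}.$$
For $u,b\ge0$, concavity gives
$$\log(u+b)\le\log(1+u)+\frac{b-1}{1+u}\le2\log(1+u)+b-1.$$

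Unmatched columns are independent, so they satisfy $\mathbb EL_{ij}=1$. Since $e^{tf_{ij}}\le1+tf_{ij}+t^2$,
$$\mathbb Eb-1\le tF+t^2,\qquad\text{where } F=\mathbb E\,\frac1{n-2}\sum_{j\notin\{i,M(i)\}}L_{ij}f_{ij}.$$

For $c,w\ge0$, we have $1+cw\le(1+w)\big(1+\frac{cw}{1+w}\big)$. Therefore $\log(1+cw)\le\log(1+w)+\sqrt{c\log(1+w)}$, and
$$\mathbb E\log(1+u_s)\le\delta+\sqrt{en\delta/\ell_s}.$$
The average of this bound over $s$ is $O(\sqrt\delta)$. Dividing (4) by $tn/2$ yields
$$\mathbb Ef_{i,M(i)}\le F+t+O(\sqrt\delta/t)=F+O(\delta^{1/4}).$$
Replacing $f$ by $-f$ gives the reverse bound.

It remains to modify $F$. Replacing $L$ by $K$ costs at most $\|L-K\|_1$. Replacing $n-2$ by $n$ costs at most $2/n\le4\delta$. Adding the term $j=M(i)$ costs at most $\mathbb E_Q\min(L/n,1)\le2\delta$. ∎

## 4 Analysis of a Single Causal Cut

Let $\mathrm{Err}(\alpha)$ be the least expected cutting error in the pair model among algorithms that return an $\alpha$-balanced cut.

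We compare these algorithms with rules that run no tests. A *test-free rule* is a pair of functions $g,h\ge0$ on $\Omega$ with $g+h\le1$. Independently for each $i$, it places $i$ in $V_1$ with probability $g(x_i)$, in $V_2$ with probability $h(x_i)$, and otherwise in $C$. The best error of such a rule is
$$\Gamma_Q(\alpha)=\inf\Big\{2\int g(x)h(y)\,dQ:\ \int g\,d\mu=\int h\,d\mu=\alpha\Big\}.$$

### 4.1 Effects of Choosing the Cut from the Data

An algorithm can search exponentially many cuts. We show that none of them has much smaller likelihood weight than a test-free rule.

**Lemma 3.** Let $K=\min(L,\Lambda)$ with $1\le\Lambda\le n$. There is a random variable $W\ge0$ with $\mathbb EW=O(\sqrt{\Lambda/n})$ such that every $\alpha$-balanced cut satisfies
$$2\langle\nu_{V_1},\nu_{V_2}\rangle_K\ge\Gamma_Q(\alpha)-2\|L-K\|_1-2W.$$
The implied constant is absolute.

*Proof.* Put $\sigma=\mu+\mu_n$. Let $\mathcal H(\sigma)$ be the class of functions $a+K(u\sigma)$, where $a\in[-1,1]$ is a constant and $u$ is a function with $|u|\le1$. Define
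$$W=\sup_{\varphi,\psi\in\mathcal H(\sigma)}\int\max(\varphi,\psi,0)\,d(\mu_n-\mu).$$

*Approximation by a rule.* Consider the seminorm $\|\nu\|=|\nu(\Omega)|+\int|K\nu|\,d\sigma$. Test-free rules form a convex set. The Hahn–Banach formula for the distance to a convex set gives
$$\inf_{g,h}\big(\|\nu_{V_1}-g\mu\|+\|\nu_{V_2}-h\mu\|\big)=\sup_{\varphi,\psi\in\mathcal H(\sigma)}\Big(\int\varphi\,d\nu_{V_1}+\int\psi\,d\nu_{V_2}-\int\max(\varphi,\psi,0)\,d\mu\Big).$$
This is at most $W$, because $V_1$ and $V_2$ are disjoint. Fix $\eta>0$ and choose a rule at distance at most $W+\eta$. Then
$$\langle\nu_{V_1},\nu_{V_2}\rangle_K-\langle g\mu,h\mu\rangle_K=\int K(\nu_{V_1}-g\mu)\,d\nu_{V_2}+\int K(\nu_{V_2}-h\mu)\,g\,d\mu.$$
The absolute value is bounded by the integral terms of the two seminorms.

Next we correct the masses. Scale down any of $g,h$ whose integral exceeds $\alpha$. Fill any shortfall by adding multiples of $1-g-h$, which is possible because $2\alpha\le1$. The total added mass is bounded by the mass terms of the two seminorms. Since $K\mu\le1$ almost everywhere, $\langle g\mu,h\mu\rangle_K$ increases by at most the added mass. Replacing $K$ by $L$ and letting $\eta\to0$ proves the stated inequality.

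*The expectation of $W$.* The variable $W$ does not depend on labels, so regard the data as $n/2$ independent pairs with law $Q$. Take an independent copy of the data, with empirical measure $\mu_n'$, and put $\sigma'=\sigma+\mu'_n$. By Jensen's inequality and $\mathcal H(\sigma)\subseteq\mathcal H(\sigma')$,
$$\mathbb EW\le\mathbb E\sup_{\varphi,\psi\in\mathcal H(\sigma')}\int\max(\varphi,\psi,0)\,d(\mu_n-\mu_n').$$

Exchanging pair $s$ with its copy leaves $\sigma'$ unchanged. We may therefore multiply their joint contribution by an independent sign $\epsilon_s$. Let $z_s$ be the first column of pair $s$. Separate the four columns with index $s$, and apply F3 twice to $\max(\varphi,\psi,0)=(\psi+(\varphi-\psi)_+)_+$. This gives
$$\mathbb EW\le\frac{12}n\,\mathbb E\sup_{\varphi\in\mathcal H(\sigma')}\sum_s\epsilon_s\varphi(z_s)=\frac{12}n\,\mathbb E\Big[\Big|\sum_s\epsilon_s\Big|+\int\Big|\sum_s\epsilon_sK(z_s,y)\Big|\,d\sigma'(y)\Big].$$

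Here $y$ is either a fresh draw from $\mu$ or one of the $2n$ columns. In both cases at most one $z_s$ depends on $y$. Hence $\sum_s\mathbb EK(z_s,y)^2\le\Lambda^2+n\Lambda\le2n\Lambda$. Since $\sigma'$ has mass $3$, Cauchy–Schwarz gives $\mathbb EW=O(\sqrt{\Lambda/n})$. ∎

### 4.2 Cutting Error under General Mechanisms

**Theorem 1.** In the pair model, with an absolute implied constant,
$$|\mathrm{Err}(\alpha)-\Gamma_Q(\alpha)|=O(\delta^{1/4}).$$
Under Assumption 1, for every fixed $\varepsilon>0$,
$$\mathrm{Err}(\alpha)=\begin{cases}\Gamma_Q(\alpha)+o(1),&m\le(1-\varepsilon)m^*,\\ o(1),&m\ge(1+\varepsilon)m^*.\end{cases}$$

*Proof.* *Lower bound.* Assume $\delta\le1$, and take $\Lambda=n\sqrt\delta$ and $K=\min(L,\Lambda)$. By Markov's inequality,
$$\|L-K\|_1\le Q(L>\Lambda)\le\frac{\delta}{\log(1+\sqrt\delta)}\le2\sqrt\delta.$$
Let $f_{ij}$ indicate that the returned cut puts one of $i,j$ in $V_1$ and the other in $V_2$. By Lemma 2, the expected cutting error is $2\mathbb E\langle\nu_{V_1},\nu_{V_2}\rangle_K+O(\delta^{1/4})$. Lemma 3 bounds this below by $\Gamma_Q(\alpha)-O(\delta^{1/4})$.

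*Upper bound.* Apply a test-free rule within $1/n$ of the infimum. Both side sizes have mean $\alpha n$ and variance $O(n)$. Moving $O(\sqrt n)$ variables in expectation makes the cut balanced, and each move affects one edge. The added error is $O(n^{-1/2})=O(\delta^{1/4})$. Lemma 1 now gives the statement below the threshold.

*Above the threshold.* Link $i$ and $j$ when $L(x_i,x_j)\ge n^{1+\varepsilon/2}$. By Markov's inequality, the expected number of false links is at most $n^{1-\varepsilon/2}$.

Under $P^m$, each of $a(x),b(y)$ in (3) is below $1/m$ with probability at most $1/m$. Since $L\ge L^+/2$, the law of large numbers shows that a true edge is linked with probability $1-o(1)$. Thus all but $o(n)$ true edges, in expectation, are components of the link graph. List the variables component by component and cut the list in half. This separates at most one of those edges. ∎

Declining to cut on some data sets does not avoid the lower bound. Taking $f=0$ on those data sets shows that an algorithm returning a balanced cut with probability $q$ has conditional expected error at least $\Gamma_Q(\alpha)-O(\delta^{1/4}/q)$.

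Recall that the *maximal correlation* of $P$ is the supremum of the correlations between a function of the cause and a function of the effect.

**Corollary 1.** Suppose Assumption 1 holds and $P$ has maximal correlation $r$. If $m\le(1-\varepsilon)m^*$, then $\mathrm{Err}(\frac12)\ge(1-r)/2-o(1)$.

*Proof.* At $\alpha=\frac12$ we have $h=1-g$ almost everywhere. Under $P^m$, write $\mathbb Eg(x)=a$, so that $\mathbb Eg(y)=1-a$. Both variances are at most $a(1-a)$. The maximal correlation of $P^m$ is at most $r$ [24]. Hence $\mathbb E\,g(x)g(y)\le(1+r)a(1-a)\le(1+r)/4$. The rule's error is $1-2\mathbb E\,g(x)g(y)$, and Theorem 1 applies. ∎

For example, let $Y=X+Z$, where $X,Z$ are independent and identically distributed with finite variance and bounded density. Then $r=1/\sqrt2$ [25]. Below the threshold, every bisection algorithm asymptotically loses more than $14\%$ of the edges, however non-Gaussian the noise is.

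### 4.3 Cutting Error under Gaussian Mechanisms

Let $(X,Y)$ be standard normal with correlation $\rho$. Put $z=\Phi^{-1}(1-\alpha)$ and
$$\Gamma_\rho(\alpha)=2\Pr(X\le-z,\ Y\ge z)>0.$$

**Theorem 2.** Fix $\rho\in(0,1)$, $\alpha\in(0,\frac12]$, $\varepsilon>0$ and $k\ge2$. In the Gaussian pair model,
$$\mathrm{Err}(\alpha)=\Gamma_\rho(\alpha)+o(1)\qquad\text{uniformly for }1\le m\le(1-\varepsilon)m^*.$$
Moreover, let $V_1$ and $V_2$ be the $\lceil\alpha n\rceil$ smallest and largest variables in the first sample. This cut has expected error at most $\Gamma_\rho(\alpha)+o(1)$, uniformly over $\mathcal G(\rho,k)$.

*Proof.* Apply F1 to $g$ and $1-h$. This gives
$$\int g(x)h(y)\,dQ\ge\alpha-\Pr(X\le-z,\,Y\le z)=\tfrac12\Gamma_\rho(\alpha).$$
Thus $\Gamma_Q(\alpha)\ge\Gamma_\rho(\alpha)$ for every $m$, and Theorem 1 gives the lower bound.

For the upper bound, recall that the maximal correlation of a Gaussian pair equals its absolute correlation. By (2), the empirical distribution function of the first sample has variance at most $n^{-2}\sum_{i,j}|r_{ij}|\le\sqrt{k/n}$ at each point.

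Fix $\eta>0$. With probability $1-o(1)$, all values in $V_1$ are at most $-z+\eta$ and all values in $V_2$ are at least $z-\eta$. By Slepian's inequality, the probability that a Gaussian pair lies in these two ranges decreases with its correlation. Each edge is therefore cut with probability at most $2\Pr(X\le-z+\eta,\,Y\ge z-\eta)+o(1)$. Let $\eta\to0$. ∎

Sheppard's formula gives $\Gamma_\rho(\frac12)=\arccos(\rho)/\pi$. At $\rho=\frac12$, the best bisection asymptotically loses a third of the edges, whether it uses one sample or $0.99m^*$ samples.

Both error rates of a single test can be made arbitrarily small with a sample size independent of $n$. The estimate in [1, Eq. (4)], which conditions on every cross pair passing its test, then predicts an arbitrarily small cutting error. Theorem 2 shows that no algorithm returning balanced cuts can realize this estimate.

## 5 Analysis of Complete Divisions

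We now allow arbitrary overlap and do not require the division to arise by recursion. Fix $\rho\in(0,1)$, $\tau\in[0,1)$ and $c>0$. Let
$$\theta=n^{\tau+o(1)}\ge2,\qquad m=(c+o(1))\log n,\qquad p=\theta/n,\qquad D=e^{-2(1-\tau)/c},$$
so that $p=D^{m/2}e^{o(m)}$. Define
$$H(D)=\begin{cases}\dfrac12\log\dfrac{1-\rho^2}{D^2},&D\le1-\rho,\\[2mm] \dfrac12\log\dfrac{1+\rho}{2D-1+\rho},&D>1-\rho,\end{cases}$$
and
$$\xi=\min\big\{cH(D),\ 1-\tau+(1-cI)_+\big\}.$$
We will show that $n^{\xi+o(1)}$ subproblems are necessary and sufficient.

Call $\{x:\,||x|^2/m-1|\le m^{-1/4}\}$ the *shell*. Let $T$ consist of the pairs of shell points with $|\langle x,y\rangle/m-\rho|\le m^{-1/4}$, and let $J$ be its indicator. In the Gaussian pair model, $Q(T)\to1$ by Chebyshev's inequality. By (1), $L=e^{mI+o(m)}$ uniformly on $T$. Put
$$\Psi=\sup\Big\{\langle g\mu,h\mu\rangle_J:\ 0\le g,h\le1,\ \int g\,d\mu\le p,\ \int h\,d\mu\le p\Big\}.$$

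### 5.1 Effects of Choosing Subproblems from the Data

Small subproblems require a finer estimate than Lemma 3.

**Lemma 4.** In the Gaussian pair model, with probability $1-O(n^{-3})$, every $S$ with $|S|\le\theta$ satisfies
$$\langle\nu_S,\nu_S\rangle_J\le64\Psi+O\Big(\frac{pm\log^3n}{n}\Big).$$

*Proof.* Each section $T_z=\{y:(z,y)\in T\}$ is empty or is the intersection of the shell with two half-spaces. Let $\mathcal F_q$ consist of the sets of points lying in at least a specified number of $q$ given sections. By Sauer's lemma, it has at most $(q+2)(n+1)^{2(m+1)q}$ traces on $n$ points.

The cause columns are independent draws from $\mu$, and so are the effect columns. Apply F4 to each half with $\zeta=n^{-3q}$, and take a union bound. With probability $1-O(n^{-3})$,
$$\mu_n(F)\le2\mu(F)+O\Big(\frac{mq\log n}n\Big)\quad\text{for all }q\ge1,\ F\in\mathcal F_q.\tag{5}$$
Fix data satisfying (5).

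Let $\nu$ be any nonnegative measure of mass at most $p$, and let $0<\lambda\le p$. Put $q=\lceil3(p/\lambda)\log n\rceil$ and $b=q\lambda/p\ge3\log n$. Draw $z_1,\dots,z_q$ independently from $\nu/p$, placing any missing mass at the origin, whose section is empty. Let $F$ be the set of points in at least $2b$ of their sections.

The number of sections containing $y$ is binomial with mean $qJ\nu(y)/p$. Chernoff's bounds give:

- if $J\nu(y)>4\lambda$, then $\Pr(y\notin F)\le e^{-b/2}\le1/n$;
- if $J\nu(y)\le\lambda$, then $\Pr(y\in F)\le e^{-b/3}\le1/n$.

Averaging (5) over $F$ therefore yields
$$\mu_n(J\nu>4\lambda)\le2\mu(J\nu>\lambda)+O\Big(\frac{pm\log^2n}{n\lambda}\Big).\tag{6}$$

For a probability measure $\sigma$ and bounded $f\ge0$, define
$$A_\sigma(f)=\max\Big\{\int fg\,d\sigma:\ 0\le g\le1,\ \int g\,d\sigma\le p\Big\}=\int_0^\infty\min\{p,\sigma(f>\lambda)\}\,d\lambda.$$
The equality follows by placing $g$ on the largest values of $f$. Since $J\nu\le p$, we can integrate (6) over $1/n\le\lambda\le p$ and use the bound $p$ for smaller $\lambda$. This gives
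$$A_{\mu_n}(J\nu)\le8A_\mu(J\nu)+\Delta,\qquad\Delta=O(pm\log^3n/n),\tag{7}$$
simultaneously for all such $\nu$.

Apply (7) to $\nu_S$, and let $g$ attain $A_\mu(J\nu_S)$. Then apply (7) to $g\mu$. Symmetry of $J$ gives
$$\langle\nu_S,\nu_S\rangle_J\le8\langle g\mu,\nu_S\rangle_J+\Delta\le8A_{\mu_n}(J(g\mu))+\Delta\le64\Psi+9\Delta.\qquad∎$$

The remaining quantity does not depend on the data.

**Lemma 5.** $e^{mI}\Psi\le e^{-mH(D)+o(m)}$.

*Proof.* If $D\le1-\rho$, use $\Psi\le p^2=D^me^{o(m)}$.

Otherwise put $r=1-(1-\rho)/D\in(0,\rho)$. Let $Q'$ be the law of $m$ centered Gaussian pairs with variances $D$ and correlation $r$, and let $\mu'$ be its marginal. We may assume that $g,h$ vanish outside the shell. On the shell,
$$\frac{d\mu'}{d\mu}=D^{-m/2}\exp\Big(-\frac{m(1-D)}{2D}+o(m)\Big).$$
Since $p=D^{m/2}e^{o(m)}$, F2 gives
$$\int g(x)h(y)\,dQ'\le\exp\Big(-\frac{m(1-D)}{D(1+r)}+o(m)\Big).$$

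Under both $Q$ and $Q'$, the vectors $(x+y)/\sqrt2$ and $(x-y)/\sqrt2$ are independent. The second has the same law under both. The variances of the first have ratio $w=(1+\rho)/(D(1+r))=e^{2H(D)}$. Hence, on $T$,
$$\frac{dQ}{dQ'}=\exp\Big(\frac m2(w-1-\log w)+o(m)\Big).$$
Since $(w-1)/2=(1-D)/(D(1+r))$, multiplying the last two bounds gives $\int_Tg(x)h(y)\,dQ\le e^{-mH(D)+o(m)}$. The left side equals $e^{mI+o(m)}\langle g\mu,h\mu\rangle_J$. ∎

### 5.2 Finding Divisions

Each of the two terms in $\xi$ is attained by its own construction.

**Lemma 6.** For fixed $k\ge2$ and every small fixed $\eta>0$, some algorithm returns at most $n^{\xi+O(\eta)}$ subproblems with expected coverage $1-o(1)$, uniformly over $\mathcal G(\rho,k)$.

*Proof.* It suffices to bound the expected number of subproblems. By Markov's inequality, discarding the output when it exceeds $n^\eta$ times that bound loses $o(1)$ coverage. By (2), at most $nk/\eta^2$ ordered pairs have $|r_{ij}|>\eta$.

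*Screening.* Call $ij$ a candidate if both squared norms lie in $[(1-\eta)m,(1+\eta)m]$ and $\langle x_i,x_j\rangle\ge(\rho-\eta)m$. Each edge is a candidate with probability $1-o(1)$.

By (1), $L\ge e^{m(I-O(\eta))}$ on the candidate region, so this region has $\mu\otimes\mu$-measure at most $e^{-m(I-O(\eta))}$. If $|r_{ij}|\le\eta$, the same formula with $r_{ij}$ in place of $\rho$ bounds the pair's density there by $e^{O(\eta m)}$. The expected number of candidates is thus at most $n^{2-cI+O(\eta)}+nk/\eta^2$. Packing $\lfloor\theta/2\rfloor$ candidates into each subproblem gives the exponent $1-\tau+(1-cI)_++O(\eta)$.

*Covering.* For $r\in[\rho,1)$, put $r'=\max\{0,1-(1-r)/D\}$. Then $D(1+r')\le1+r$ and $D(1-r')\le1-r$. A standard pair of correlation $r$ is therefore the sum of a Gaussian vector $U$ and independent Gaussian noise with variances $D$ and correlation $r'$. Its mutual information with $U$ is
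$$\frac12\log\frac{1-r^2}{D^2(1-r'^2)}.$$
This is the formula for $H(D)$ with $r$ in place of $\rho$. It is continuous and decreases in $r$ on both branches, so it is at most $H(D)$.

Choose a finite set of such $r$, fine enough for the following coupling. Every pair with correlation in $[\rho,1]$ has columns within $\eta\sqrt m$ of those of a pair with a chosen correlation, with probability $1-o(1)$. Such a set exists by the representation $y=rx+\sqrt{1-r^2}\,x'$, with $x'$ an independent copy of $x$. Apply F5 to each chosen $r$, obtaining $n^{cH(D)+O(\eta)}$ pairs $(u,v)$ in total.

For each $(u,v)$, form a cell from the points $x$ with $|x|^2\ge(1-\eta)m$ that lie within $a\sqrt m$ of $u$ or $v$, where $a=\sqrt D+2\eta$. Each edge has both columns in a common cell with probability $1-o(1)$. A ball of radius $a\sqrt m$ has volume at most $(2\pi ea^2)^{m/2}$. Each cell therefore has Gaussian measure at most
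$$p'=2(a^2e^\eta)^{m/2}=n^{\tau-1+O(\eta)}.$$

Let $s$ count the columns in a given cell. By F2,
$$\mathbb Es^2\le n^2(p')^{2/(1+\eta)}+nk\eta^{-2}p'\le n^{2\tau+O(\eta)}.$$
Split these variables into blocks of size at most $\lfloor\theta/2\rfloor$, using as few blocks as possible, and output all unions of at most two blocks. This takes at most $(1+3s/\theta)^2$ subproblems, which is $n^{O(\eta)}$ per cell in expectation. ∎

### 5.3 Overall Evaluation

**Theorem 3.** Fix $\rho\in(0,1)$, $k\ge2$, $\tau\in[0,1)$ and $R\in(0,1)$, and let $\theta=n^{\tau+o(1)}\ge2$. Let $N^*$ be the least $N$ for which an algorithm returning at most $N$ subproblems has expected coverage at least $R$ on every network in $\mathcal G(\rho,k)$. Then
$$N^*=\begin{cases}n^{\xi+o(1)},&m=(c+o(1))\log n\text{ with }c>0\text{ fixed},\\ n^{2(1-\tau)+o(1)},&m=o(\log n).\end{cases}$$
The same formulas hold for the Gaussian pair model alone.

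*Proof.* Let $c>0$. Lemma 6 gives the upper bound, so it suffices to prove the lower bound in the pair model.

A subproblem contains at most $\theta/2$ of the $n/2$ edges. Hence $N\ge Rn/\theta$, which suffices when $cI\ge1$.

Suppose $cI<1$. Then $\delta\to0$ by Lemma 1. The kernel $K=LJ$ satisfies $K\le n^{cI+o(1)}\le n$ for large $n$, and $\|L-K\|_1=1-Q(T)\to0$. Let $f_{ij}$ indicate that $i$ and $j$ share a subproblem. Lemmas 2, 4 and 5 give
$$R-o(1)\le N\,n^{cI+o(1)}\,\mathbb E\max_{|S|\le\theta}\langle\nu_S,\nu_S\rangle_J\le N\,n^{o(1)}\big(n^{-cH(D)}+n^{cI+\tau-2}\big).$$
The exceptional event in Lemma 4 is absorbed because $\langle\nu_S,\nu_S\rangle_J\le1$. Thus $N\ge n^{\xi-o(1)}$.

Finally, let $m=o(\log n)$. Extra samples can be ignored, so the lower bound for every $c>0$ applies, and $\xi\to2(1-\tau)$ as $c\downarrow0$. For the upper bound, split $V$ into $O(n/\theta)$ blocks of size at most $\lfloor\theta/2\rfloor$ and output all unions of two blocks. ∎

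Both branches of $H$ exceed $\frac12\log(1/D)$, so $\xi>1-\tau$ whenever $cI<1$. Below the threshold, the total capacity $N\theta$ must therefore exceed $n$ by a polynomial factor. With only $n^{1+o(1)}/\theta$ subproblems, the proof shows that the expected coverage in the pair model tends to zero, and SADA's recall with it.

For constant $\theta$, as in the experiments of [1], the exponent below the threshold simplifies to $2-cI$.

## 6 Conclusion

Local sparsity does not make the sample requirement of splitting independent of the number of variables. On disjoint Gaussian pairs, a balanced cut gains nothing asymptotically from additional samples until there are enough to identify the edges themselves. Overlap can preserve the edges with fewer samples, at the polynomial cost given by Theorem 3.

The lower bounds apply to every model class containing these pairs. The matching Gaussian upper bounds use standardized variables and positive edge correlations, and they concern the division step only. Two questions remain open: the value of $\Gamma_Q(\alpha)$ for non-Gaussian mechanisms, and the cutting error in the window $m=(1+o(1))m^*$.
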